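# A Multilevel ℓ₁ Penalty SQP Algorithm That Needs No Error Estimates, with Work Bounds and an Application to Shape Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider smooth nonlinear programs whose constraints are evaluated exactly and whose objective is available only through a hierarchy of approximations. The work of each level is known. The errors tend to zero uniformly, but no rate, constant or estimator is given. We present a randomized SQP algorithm that finds an ε-critical point of the ℓ₁ penalty function, for all ε simultaneously, within the worst-case work bound of nested iteration with known errors. It loses absolute constants in the expected work and in the required evaluation accuracy. An unknown smoothness constant L adds the work of O(log²(8L)) evaluations per halving of the tolerance. A deterministic variant achieves the same when iteration counts are bounded through optimality gaps.

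In the second part, we apply the result to shape optimization in linear elasticity and prove lower bounds. If halving the error raises the work by a bounded factor, our bounds are optimal up to constants in the worst case over large dimensions, even among methods that know the errors. Deterministic methods that use only gradients lose a logarithmic factor. Deterministic methods that run without a prescribed budget and only ever refine need quadratically more work in the worst case.

**Keywords:** sequential quadratic programming; inexact evaluations; nested iteration; worst-case complexity; shape optimization

**AMS Subject Classification:** 49M37; 49Q10; 90C55; 90C60

## 1. Introduction

When a design is optimized with a simulation model, most iterations should be spent on coarse meshes. A mesh that is abandoned too early wastes cheap progress. One that is kept too long only optimizes its own discretization error. The decision is usually based on an error estimator, whose constants are seldom known. In this paper, we ask how much work is lost if nothing quantitative is known about the errors.

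We look at reduced problems

$$\min j(u)\quad\text{s.t.}\quad w(u)\le 0,\quad u\in D, \tag{1}$$

where $D\subseteq\mathbb R^n$ is closed and convex. The constraints $w$ and their derivatives are cheap. The objective and its gradient can be approximated on levels $l=0,1,2,\dots$ of increasing cost.

Hess and Ulbrich [8] prove global convergence of an ℓ₁ penalty SQP method for such problems, with error bounds that hold only up to an unknown constant. They embed it in nested iterations and compare three criteria for changing the mesh. In their outlook, they suggest staying on a coarse mesh as long as a fraction of its decrease is real, and testing this on finer meshes. Convergence under adaptive precision is also studied by Pironneau and Polak [13] and, with error estimators, by Ziems and Ulbrich [17].

Evaluation and work bounds are available when the accuracy can be prescribed or its dependence on the cost is known. See Gratton, Simon, and Toint [7] for composite problems, Weissmann, Wilson, and Zech [15] and Van Dessel and Glineur [14] for accuracy schedules, and Paing and Jacot [12] for convex problems. Ardestani-Jaafari, Hare, and Huang [1] derive an online switching rule for strongly convex problems with known curvature bounds. The closest results for unknown errors concern derivative-free search, namely Hyperband by Li et al. [11] and the method of Fiegel, Gabillon, and Valko [6]. Both spread the budget over the levels and lose logarithmic factors.

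Here, we show that a test of the kind suggested in [8] reduces the loss to a constant. Let $W(\sigma)$ be the work of the first level from which on the error is at most $\sigma$. Let $M(\sigma)$ be the number of steps that the sufficient decrease inequality allows for reducing the criticality from $2\sigma$ to $\sigma$. Nested iteration with known errors has the work bound $\sum_\sigma M(\sigma)W(\sigma/C)$, summed over dyadic tolerances down to $\varepsilon$. Under assumptions (A1) and (A2) below, our algorithm attains this bound in expectation, up to an absolute factor and with $M(\sigma)+\log_2^2(8L)$ in place of $M(\sigma)$. It receives none of $M$, $W$, $L$ and $\varepsilon$. Any finite number of levels may be entirely wrong, even in a mutually consistent way. We are not aware of an earlier constant-factor result of this kind.

Section 2 states the algorithm and proves the work bounds. Section 3 applies them to linear elasticity. Section 4 contains the lower bounds, and Section 5 discusses limitations and open questions.

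## 2. A Multilevel ℓ₁ Penalty SQP Algorithm

We fix a starting point $u^0\in D$ and a penalty parameter $\rho>0$, and define

$$P(u)=j(u)+\rho\sum_i\max\{0,w_i(u)\},$$

$$\Phi(s;u,g)=g^Ts+\rho\sum_i\Big(\max\{0,w_i(u)+\nabla w_i(u)^Ts\}-\max\{0,w_i(u)\}\Big).$$

**(A1)** The functions $j$ and $w$ are continuously differentiable, $P$ is bounded below on $D$, and for some $L\ge1$

$$|P(u+s)-P(u)-\Phi(s;u,\nabla j(u))|\le \tfrac L2\|s\|^2\qquad\text{for } u,\,u+s\in D.$$

**(A2)** An evaluation of $u\in D$ on level $l$ costs $2^l$ and returns $j_l(u)$ and $g_l(u)$. There are numbers $\infty\ge e_0\ge e_1\ge\dots$ with limit zero such that, for $u,v\in D$,

$$\|g_l(u)-\nabla j(u)\|\le e_l,\qquad |(j_l-j)(u)-(j_l-j)(v)|\le e_l\|u-v\|+e_l^2/L .$$

The inequality in (A1) holds if all gradients are Lipschitz continuous. If $g_l=\nabla j_l$, the second inequality in (A2) follows from the first. Its last term also admits nonsmooth errors: the bounds $c\varepsilon$ and $c\varepsilon^\alpha$ of [8] give $e=\max\{c\varepsilon,(2Lc\varepsilon^\alpha)^{1/2}\}$.

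The costs $2^l$ are a normalization. For a hierarchy with known costs increasing to infinity, let level $l$ be the finest member that costs at most $2^l$ coarsest evaluations. *Work* means the total cost of all evaluations. We write

$$W(\sigma)=\min\{2^l: e_l\le\sigma\}.$$

### 2.1. *Statement of the Algorithm*

Let $s(u,g)$ solve the SQP subproblem with the identity as Hessian approximation, and define $\chi(u,g)\ge0$ by

$$-\tfrac12\chi(u,g)^2=\min\{\Phi(s;u,g)+\tfrac12\|s\|^2 : u+s\in D\}. \tag{2}$$

We put $\chi(u)=\chi(u,\nabla j(u))$ and $\chi_l(u)=\chi(u,g_l(u))$. The function $P_l$ is $P$ with $j_l$ in place of $j$.

The measure $\chi$ is of the type used in [9]. It vanishes exactly at the stationary points of $P$ on $D$, and it equals $\|\nabla j\|$ in the unconstrained case. We call $u$ *ε-critical* if $\chi(u)\le\varepsilon$.

The method has two parts. The inner one tries to reach a given tolerance with work proportional to one evaluation on level $k$.

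**Algorithm 1** (Audited SQP iteration)

1. **Initialization.** Given $u\in D$, $\tau\ge0$ and a level $k$, set $\delta=1$ and $l_{\min}=0$. For $h=0,1,2,\dots$, carry out $2^h$ *trials*, each consisting of Steps 2–6.
2. **Levels.** Set the audit level $r=k-2h$ and the working level $l=\max\{k-3h,l_{\min}\}$. If $l>r$, stop without a result.
3. **Coarse steps.** Set $v_0=u$. For $i=0,\dots,2^h-1$, evaluate $v_i$ on level $l$. If $\chi_l(v_i)\le\tau$, call $v=v_i$ a *candidate* and go to Step 5. Otherwise set
$$v_{i+1}=v_i+\delta\, s(v_i,g_l(v_i)),\qquad a_i=\delta\chi_l(v_i)^2 .$$
4. **Audit.** For an index interval $I=[i,i')$, let $a(I)=\sum_{\nu\in I}a_\nu$. The interval *passes* if
$$P_r(v_i)-P_r(v_{i'})\ge\tfrac14 a(I), \tag{3}$$
and *fails* otherwise. Start with $[0,2^h)$. While the interval contains more than one index, test both halves. Move to a failing half if there is one, and otherwise to a half chosen by a fair coin. Let $[i,i+1)$ be the final interval, and set $v=v_i$.
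5. **Gradient test.** If $\|g_l(v)-g_r(v)\|>\tau/32$, *reject* the level: set $l_{\min}=l+1$ and end the trial. Otherwise, if $v$ is a candidate, return $v$.
6. **Update.** If $[i,i+1)$ fails, halve $\delta$. Otherwise the trial is *accepted*, and $u\leftarrow v_{2^h}$.

The outer part has a budget level $m$. For each level $k\le m$ it stores a design $u_k$ and a *score* $c_k$. Levels below a *floor* $f$ are no longer updated. A *transfer* from a level $l'$ to an adjacent level $l$ computes $\hat\chi=\chi_l(u_{l'})$ and does two things:

- If $\hat\chi>2c_{l'}$, it sets $f=\max\{l,l'\}$.
- If $\hat\chi<c_l$, it sets $(u_l,c_l)=(u_{l'},\hat\chi)$.

**Algorithm 2** (Level control)

1. **Initialization.** Set $u_l=u^0$ and $c_l=\chi_m(u^0)$ for $0\le l\le m$. Set $k=f=0$ and set a clock to zero.
2. **Attempt.** Run Algorithm 1 with level $k$ and $\tau=c_k/10$, once from $u_k$ and once from $u^0$. If a returned point $v$ has $\chi_k(v)\le c_k/8$, the attempt *succeeds* and $(u_k,c_k)\leftarrow(v,\chi_k(v))$. Otherwise it *fails*. Advance the clock by $2^k$.
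3. **Failed attempt.** After a failure with $k=m$, return $u_m$. After a failure with $k<m$, transfer from $k$ to $k+1$ and increase $k$ by one.
4. **Successful attempt.** After a success with $k>f$, transfer from $k$ to $k-1$ and decrease $k$ by one.
5. **Scheduled transfers.** For $l=1,\dots,m$, transfer from $l-1$ to $l$ if $l>f$ and the clock has advanced by at least $2^{(m+l)/2}$ since the last scheduled transfer to $l$, or since the start if there was none.
6. **Continuation.** Set $k\leftarrow\max\{k,f\}$. If the clock is at least $30\cdot2^m$, return $u_m$. Otherwise go to Step 2.

The audit level in Algorithm 1 becomes *coarser* as the iteration proceeds. The reason is as follows. Suppose that the work $2^k$ would suffice for a method with known errors. Once many steps have been verified, that method's bound must allow for many evaluations, so each of them must be cheap. A correspondingly cheap level is then already accurate enough to audit further steps. This makes the cost of all audits summable.

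The random bisection adapts the monotonicity test of Ergün et al. [5]. The comparison of levels in a transfer is related to Lepskii's principle [10].

**Table 1.** List of symbols

| Symbol | Meaning |
|---|---|
| $\chi$, $\chi_l$ | exact and computed criticality |
| $e_l$, $W(\sigma)$ | unknown error of level $l$; unknown work for error $\sigma$ |
| $l$, $r$ | working and audit level in Algorithm 1 |
| $u_k$, $c_k$, $f$ | stored design, score and floor in Algorithm 2 |
| $M(\sigma)$, $\Delta(\sigma)$ | iteration bound and optimality gap at tolerance $\sigma$ |
| $T(\varepsilon)$, $T_\Delta(\varepsilon)$ | the resulting work bounds |

### 2.2. *The Quadratic Programming Subproblem*

**Lemma 2.1.** *Let $s=s(u,g)$ and $\hat\chi=\chi(u,g)$. Then $\|s\|\le\hat\chi$, and $\chi(u,\cdot)$ is 1-Lipschitz. For $0<\delta\le1$,*

$$P(u)-P(u+\delta s)\ge\delta\hat\chi\Big(\tfrac12\hat\chi-\|g-\nabla j(u)\|-\tfrac12L\delta\hat\chi\Big). \tag{4}$$

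*Proof.* The objective in (2) is 1-strongly convex and vanishes at zero. Hence $0\ge-\frac12\hat\chi^2+\frac12\|s\|^2$.

As a function of $g$, the quantity $\frac12\chi(u,g)^2$ is convex and differentiable with gradient $-s(u,g)$. Thus $\chi(u,\cdot)$ is continuous and has a gradient of norm at most one wherever it is positive. This gives the Lipschitz property.

Finally, convexity gives $\Phi(\delta s;u,g)\le\delta\Phi(s;u,g)\le-\frac12\delta\hat\chi^2$. Together with (A1), this yields (4). ∎

In particular, $|\chi_l-\chi|\le e_l$.

### 2.3. *Convergence Results*

We first define the bounds with which the algorithm competes. For $\sigma>0$, let

$$p(\sigma)=\min\Big\{P(u^0),\ \sup\{P(u):u\in D,\ \chi(u)\le2\sigma\}\Big\},\qquad \Delta(\sigma)=p(\sigma)-\inf_DP .$$

Let $M(\sigma)$ be the largest length of a sequence $v_1,v_2,\dots$ in $D$ with

$$P(v_1)\le p(\sigma),\qquad \chi(v_i)\ge\frac{\sigma}{32},\qquad P(v_{i+1})\le P(v_i)-\frac{\chi(v_i)^2}{64L}. \tag{5}$$

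Clearly, $M(\sigma)\le1+2^{16}L\Delta(\sigma)/\sigma^2$. With $\lambda=\log_2(8L)$, we set

$$t(\sigma)=2^7\big(M(\sigma)+\lambda^2\big)W(2^{-11}\sigma),\qquad t_\Delta(\sigma)=2^{16}\Big(\frac{L\Delta(\sigma)}{\sigma^2}+\lambda^2\Big)W(2^{-11}\sigma).$$

For $0<\varepsilon\le\chi(u^0)$, let $S(\varepsilon)$ be the set of powers of two in $(\varepsilon/2,\,4\chi(u^0)]$, and put

$$T(\varepsilon)=\sum_{\sigma\in S(\varepsilon)}t(\sigma),\qquad T_\Delta(\varepsilon)=\sum_{\sigma\in S(\varepsilon)}t_\Delta(\sigma).$$

Then $T\le2^7T_\Delta$.

To interpret $T$, consider a method that knows $L$ and all $e_l$. To pass from $\chi\le2\sigma$ to $\chi\le\sigma$, it takes steps with $\delta=1/(4L)$ on the level of cost $W(2^{-11}\sigma)$ until $\chi_l\le\sigma/2$. By (4), its iterates satisfy (5), so it takes at most $M(\sigma)$ steps. Up to constants and the term $\lambda^2$, $T$ is the resulting work bound.

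We now proceed in three steps:

1. Algorithm 1 is unlikely to fail when $2^k$ is large compared with $t(\sigma)$ (Theorem 2.2).
2. Algorithm 2 tries each level at most once per tolerance (Lemma 2.3).
3. Algorithm 2 attains the bounds $T$ and $T_\Delta$ (Theorem 2.4).

**Theorem 2.2.** *Assume (A1) and (A2). Algorithm 1 always uses work less than $10\cdot2^k$. Let $\sigma>0$ and $\sigma/20\le\tau\le\sigma/10$, and let the starting point satisfy $P(u)\le p(\sigma)$. Then the algorithm returns a point with $\chi(v)\le\frac{67}{64}\tau$, except with probability at most $(t(\sigma)/2^k)^4$. If $2^k\ge t_\Delta(\sigma)$, it does so for every outcome of the coins.*

*Proof.* A trial makes at most $2^h$ evaluations on level $l$ and $h+2$ on level $r$. Let $\bar h$ be the last value of $h$ for which a trial gets past Step 2. Since $l_{\min}$ never decreases, $l_{\min}\le k-2\bar h$ at the start of every such trial. The work is therefore at most

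$$\sum_{h\le\bar h}\Big(4^h\big(2^{k-3h}+2^{k-2\bar h}\big)+(h+2)2^{k-h}\Big)\le\big(2+\tfrac43+6\big)2^k .$$

Let $2^{l^*}=W(2^{-11}\sigma)$, so that $e_l\le\tau/64$ for $l\ge l^*$. For both remaining claims we may assume $2^{k-l^*}\ge2^7\lambda^2$. Put $H=\lfloor(k-l^*)/2\rfloor$. Then

$$4^H\ge2^{k-l^*-1},\qquad 2^H\ge8\lambda\ge24. \tag{6}$$

From now on we consider only trials with $h\le H$. They have $r\ge l^*$.

*Levels.* A level $l\ge l^*$ is never rejected. Hence $l_{\min}\le l^*\le r$, and Step 2 does not stop. Whenever the gradient test is passed,

$$\|g_l(v)-\nabla j(v)\|\le\tfrac3{64}\tau. \tag{7}$$

A returned point thus has the required accuracy. It remains to examine the event $E$ that no point is returned in these trials.

*Step sizes.* We show inductively that $\delta>1/(8L)$. In a trial with this property, $a_i\ge\tau^2/(8L)$ and $\|v_{i+1}-v_i\|\le a_i/\tau$. By (A2), the decreases of $P_r$ and $P$ over an interval $I$ differ by at most

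$$\frac{a(I)}{64}+\frac{\tau^2}{4096L}\le\frac{a(I)}{32}. \tag{8}$$

Suppose that $\delta\le1/(4L)$ and that Step 6 is reached. By (4) and (7), step $i$ decreases $P$ by at least $(\frac12-\frac3{64}-\frac18)a_i$. By (8), the interval $[i,i+1)$ passes. So $\delta$ is halved only while $\delta>1/(4L)$. This proves the claim and shows that there are at most $\lambda$ halvings.

*Accepted trials.* Both sides of (3) are additive in $I$, so a failing interval has a failing half. In an accepted trial, every tested interval therefore passes, and so does $[0,2^h)$. By (8), $P$ decreases by at least $\frac7{32}a(I)$ over each passing interval. In particular, $P(u)$ never increases.

Consider the $2^H$ trials with $h=H$. Rejections occur only on levels $k-3H\le l<l^*\le k-2H$, and each one raises the working level. So there are at most $H\le2^H/4$ rejections. There are at most $\lambda\le2^H/8$ halvings. On $E$, at least $2^{H-1}$ of these trials are accepted.

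Each of them decreases $P$ by at least $2^H\tau^2/(40L)$. With (6), we obtain

$$\Delta(\sigma)\ge\frac{4^H\tau^2}{80L}\ge\frac{2^{k-l^*}\sigma^2}{64000\,L}.$$

This is impossible if $2^k\ge t_\Delta(\sigma)$, which proves the last claim.

*The probability of $E$.* In a trial that reaches Step 4, call an index $i$ *good* if $v_i$ would pass the gradient test and all dyadic subintervals of $[0,2^h)$ containing $i$, as well as their siblings, pass. The trial is accepted exactly when the bisection ends at a good index. Each good index is reached with probability $2^{-h}$.

For good $i$, (7) gives $\frac{61}{64}\tau\le\chi(v_i)\le\frac{67}{64}\chi_l(v_i)$. Hence $\chi(v_i)\ge\sigma/32$ and

$$P(v_i)-P(v_{i+1})\ge\tfrac7{32}a_i\ge\chi(v_i)^2/(64L).$$

The intervals $[0,i)$ and $[i+1,2^h)$ are disjoint unions of passing siblings. So is $[i+1,i')$ for good $i<i'$. Thus $P$ does not increase over any of them. It follows that the good iterates of all accepted trials, taken in order, satisfy (5). Their number is at most $M=M(\sigma)$.

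Call a trial with $h=H$ *thin* if it has at most $4M/2^H$ good indices. At most $2^H/4$ accepted trials with $h=H$ are not thin. So on $E$, at least $2^H/4$ thin trials are accepted.

Given the past, a trial is thin and accepted with probability at most $\varphi=4M/4^H$. A union bound over subsets of the $2^H$ trials gives

$$\Pr(E)\le2^{2^H}\varphi^{2^H/4}=(16\varphi)^{2^H/4}.$$

By (6), $16\varphi\le t(\sigma)/2^k$ and $2^H/4\ge4$. The claim follows, since it is trivial for $2^k<t(\sigma)$. ∎

In Algorithm 2, the scores never increase and the floor never decreases. The *score of an attempt* is the value of $c_k$ at its start. If it is positive, the *class* of the attempt is the power of two $\sigma$ with $c_k\in(\sigma/2,\sigma]$.

**Lemma 2.3.** *Under (A1) and (A2), the following hold throughout Algorithm 2.*

(a) *$\chi(u_l)\le c_l+e_l$ for all $l$.*

(b) *If $f>0$, then $c_f<4e_{f-1}$.*

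(c) *Between two attempts on the same level, the score decreases by at least a factor of two.*

(d) *Given the past, an attempt of class $\sigma$ on level $k$ fails with probability at most $(t(\sigma)/2^k)^4$. It cannot fail if $2^k\ge t_\Delta(\sigma)$.*

*Proof.* (a) Every score is a value of $\chi_l$ or $\chi_m$ at the stored design, and $e_m\le e_l$.

(b) When a transfer raises the floor, (a) gives

$$\hat\chi\le c_{l'}+e_{l'}+e_l,\qquad c_{l'}<\tfrac12\hat\chi .$$

Hence $\hat\chi<4e_{f-1}$ for the new floor $f$. After the transfer, both $c_l$ and $c_{l'}$ are at most $\hat\chi$.

(c) This is clear after a success. Suppose that an attempt on level $k<m$ with score $c$ fails. The transfer to $k+1$ either raises the floor above $k$ or yields $c_{k+1}\le2c$. The algorithm can come back to level $k$ only after a success on level $k+1$, which gives $c_{k+1}\le c/4$. The subsequent transfer either raises the floor above $k$ or yields $c_k\le c/2$.

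(d) We may assume $2^k\ge W(2^{-11}\sigma)$. Then (a) gives $\chi(u_k)\le2\sigma$, so one of $u_k$ and $u^0$ has $P\le p(\sigma)$. Theorem 2.2 applies to the run from that point. The point it promises satisfies $\chi_k(v)\le\frac{68}{64}\tau\le c_k/8$. ∎

**Theorem 2.4.** *Assume (A1) and (A2). Algorithm 2 always uses work less than $2^{m+10}$. For every $0<\varepsilon\le\chi(u^0)$, its output satisfies*

$$\Pr\big(\chi(u_m)>\varepsilon\big)\le\big(2T(\varepsilon)/2^m\big)^2 .$$

*If $2^m\ge T_\Delta(\varepsilon)$, then $\chi(u_m)\le\varepsilon$ for every outcome of the coins.*

*Proof.* An attempt on level $k$, together with Step 3 or 4, costs at most $24\cdot2^k$. The clock stays below $31\cdot2^m$. The scheduled transfers therefore cost at most $31\sum_{l\le m}2^{(m+l)/2}<107\cdot2^m$. With the initial evaluation, the work is less than $2^{m+10}$.

Let $(\bar t,\bar T)$ be either $(t,T(\varepsilon))$ or $(t_\Delta,T_\Delta(\varepsilon))$, and assume $2^m\ge\bar T$. Since $S(\varepsilon)$ contains some $\sigma\le\varepsilon$, we have $e_m\le2^{-11}\varepsilon$. All scores are then at most $2\chi(u^0)$, and attempts with score above $\varepsilon/2$ have their class in $S(\varepsilon)$.

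Give an attempt on level $k$ the *weight* $2^k$. Let $X$ be the total weight of the failed attempts that have score above $\varepsilon/2$ and satisfy $2^k\ge\bar t(\sigma)$ for their class $\sigma$. We claim that

$$X<2^m\quad\Longrightarrow\quad c_m\le\varepsilon/2\ \text{ at termination}. \tag{9}$$

By Lemma 2.3(a), the right-hand side implies $\chi(u_m)\le\varepsilon$.

Suppose that $X<2^m$ and that $c_m>\varepsilon/2$ throughout. A failure on level $m$ would contribute $2^m$ to $X$. So the algorithm ends in Step 6, and the total weight is at least $30\cdot2^m$.

Call an attempt *basic* if it fails or is made with $k=f$. Any other attempt is a success on a level $k>f$. Up to that time the floor has been below $k$, and every earlier success on level $k$ has moved the algorithm to $k-1$. Thus a failure on level $k-1$ has occurred since the previous success on level $k$, or since the start. The total weight is therefore at most three times the weight of the basic attempts.

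Call a level $l$ *ahead* if $c_l\le2^{l-m}\varepsilon/2$. By assumption, level $m$ is never ahead. We divide the basic attempts into three groups.

*Score above $\varepsilon/2$.* For an attempt of class $\sigma$ with $k=f>0$, Lemma 2.3(b) gives $e_{k-1}>\sigma/8$. Hence $2^k\le W(\sigma/8)\le\bar t(\sigma)$. The inequality $2^k\le\bar t(\sigma)$ also holds for $k=0$, and for every failure in this group that is not counted in $X$. By Lemma 2.3(c), each pair $(k,\sigma)$ occurs at most once. The group has weight at most $X+2\bar T<3\cdot2^m$.

*Score at most $\varepsilon/2$, level not ahead.* By Lemma 2.3(c), level $k$ has at most $m-k$ such attempts. Their weight is at most $\sum_k(m-k)2^k\le2\cdot2^m$.

*Level ahead.* Sort these attempts by the finest level $\mu<m$ that is ahead when they start, and fix $\mu$. From the start of the first to the start of the last of them, level $\mu$ is ahead, level $\mu+1$ is not, and $f\le\mu$.

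A scheduled transfer from $\mu$ to $\mu+1$ would either raise the floor to $\mu+1$ or give $c_{\mu+1}\le2c_\mu$, putting level $\mu+1$ ahead. So no such transfer occurs in this period, and the clock advances by less than $2^{(m+\mu+1)/2}$. Including the last attempt for each $\mu$, the group has weight at most

$$\sum_{\mu<m}\big(2^{(m+\mu+1)/2}+2^\mu\big)<5\cdot2^m .$$

The basic attempts thus weigh less than $10\cdot2^m$, and the total weight is less than $30\cdot2^m$. This contradiction proves (9).

For $\bar t=t_\Delta$, Lemma 2.3(d) gives $X=0$. For $\bar t=t$, parts (c) and (d) of the lemma and Minkowski's inequality give

$$(\mathbb EX^2)^{1/2}\le\sum_{\sigma\in S(\varepsilon)}\ \sum_{2^k\ge t(\sigma)}2^k\big(t(\sigma)/2^k\big)^2\le2T(\varepsilon).$$

Markov's inequality completes the proof, since the probability bound is trivial for $2^m<T(\varepsilon)$. ∎

**Corollary 2.5.** *Assume (A1) and (A2). Run Algorithm 2 for $m=0,1,2,\dots$ and always report the latest output. For each $0<\varepsilon\le\chi(u^0)$, the work after which all reported designs are ε-critical has expectation at most $2^{16}T(\varepsilon)$. It never exceeds $2^{12}T_\Delta(\varepsilon)$, even if the coins are replaced by a fixed rule.*

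*Proof.* Let $m_1$ be the first index from which on all runs return ε-critical points. The work in question is at most $2^{m_1+11}$. Theorem 2.4 gives $2^{m_1}\le2T_\Delta$ and

$$\mathbb E\,2^{m_1}\le1+\sum_m2^{m+1}\min\{1,(2T/2^m)^2\}\le17T.\qquad∎$$

*Remark 1.* Algorithm 2 can also drive other solvers, such as Newton-type or accelerated methods, if their iteration counts are mesh independent. Suppose that on *every* level $l$, a solver passes from $\chi_l\le2\sigma$ to $\chi_l\le\sigma/20$ within $N(\sigma)$ evaluations.

In an attempt, treat $l=0,\dots,k$ in turn. If $\chi_l(u_k)\le2c_k$, run the solver from $u_k$ until $\chi_l\le c_k/10$. Abort before the work exceeds $20\cdot2^k$, and use the last completed result.

If $2^k\ge\bar t(\sigma):=(N(\sigma)+1)W(2^{-11}\sigma)$, the run on the level of cost $W(2^{-11}\sigma)$ is started and completed. The last result then has $\chi_k\le c_k/10+2^{-10}\sigma\le c_k/8$. So the deterministic part of Theorem 2.4 holds with $\bar t$ in place of $t_\Delta$. Algorithm 1 needs no such assumption on the coarse problems.

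## 3. An Application to Shape Optimization

We now consider the mean displacement objective of [8] for a polyhedral body of fixed topology. The problem need not be convex, and its critical points may be degenerate.

### 3.1. *Optimization Model*

Let $D$ be a compact polytope, and let $w$ be analytic near $D$. The body $\Omega(u)$ is a connected Lipschitz polyhedron. It is the image of a reference body under a homeomorphism that is affine on each tetrahedron of a fixed coarse mesh. The vertices depend analytically on $u$ near $D$, and all Jacobian determinants are positive.

The body is clamped on a nonempty union of boundary faces. The loads are constant on each coarse cell and face. With the displacement $y(u)$ of linear elasticity, we minimize

$$j(u)=\|y(u)\|^2_{L^2(\Omega(u))^3}\big/\operatorname{vol}\Omega(u).$$

On the reference body, the state equation reads $a(u;y,v)=b(u;v)$ for all $v$ in a fixed space $V$. The objective is $j(u)=q(u;y(u),y(u))$ with a symmetric bilinear form $q$. All three forms are analytic in $u$. By Korn's inequality and compactness, $a$ is uniformly coercive. Hence $j$ is analytic near $D$, and (A1) holds.

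### 3.2. *Finite Element Subproblems*

Let $V_l\subset V$ be nested finite element spaces with dense union, indexed by their work as in Section 2. Let $j_l$ be the Galerkin objective and $g_l=\nabla j_l$.

With the adjoint state $z$ given by $a(u;v,z)=-2q(u;y,v)$ for all $v$, we have

$$\nabla j=\nabla_uq(u;y,y)+\nabla_ua(u;y,z)-\nabla_ub(u;z).$$

The same formula holds on each level. The states and adjoint states for $u\in D$ form compact subsets of $V$, so by Céa's lemma their Galerkin approximations converge uniformly. Thus (A2) holds with $e_l=\sup_{k\ge l}\sup_D\|\nabla j_k-\nabla j\|$. No knowledge of the edge and corner singularities is needed.

**Theorem 3.1.** *In this setting there are $\kappa\in(0,1)$ and $C$, independent of the spaces $V_l$, such that*

$$T(\varepsilon)\le C\varepsilon^{-\kappa}\,W(2^{-12}\varepsilon)\qquad\text{for }0<\varepsilon\le\chi(u^0).$$

*Hence the expected work in Corollary 2.5 is that of $o(1/\varepsilon)$ evaluations of accuracy $2^{-12}\varepsilon$.*

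*Proof.* Extend $P$ by $+\infty$ outside $D$. The extension is subanalytic, has a closed domain and is continuous on it. Let $d(v)=\operatorname{dist}(0,\partial P(v))$, with the limiting subdifferential. By Bolte, Daniilidis, and Lewis [2, Theorem 3.1], every critical point $\bar v$ of such a function has a neighborhood in which $|P(v)-P(\bar v)|^\theta\le Cd(v)$, for some $\theta<1$ and $C$.

Cover the compact critical set by finitely many of these neighborhoods. Outside them, $d$ is bounded away from zero. We obtain a finite set $Z\subset\mathbb R$ and $\theta\in(\frac12,1)$ with $\operatorname{dist}(P(v),Z)\le Cd(v)^{1/\theta}$ on $D$.

For $u\in D$, let $v$ minimize $P(v)+(L+1)\|v-u\|^2$. By minimality, (A1) and (2),

$$(L+1)\|v-u\|^2\le P(u)-P(v)\le\tfrac12\chi(u)^2+\tfrac12(L+1)\|v-u\|^2 .$$

Hence $0\le P(u)-P(v)\le\chi(u)^2$ and $d(v)\le2(L+1)\|v-u\|\le2\sqrt{L+1}\,\chi(u)$. Since $\chi$ is bounded on $D$, it follows that

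$$\operatorname{dist}(P(u),Z)\le C\chi(u)^{1/\theta}.$$

In a sequence satisfying (5), consider the members with $\chi\in(\beta,2\beta]$. Their values lie within $C\beta^{1/\theta}$ of $Z$ and are at least $\beta^2/(64L)$ apart. Their number is thus at most $C\beta^{-\kappa}$ with $\kappa=2-1/\theta$. Summing over dyadic $\beta\ge\sigma/64$ gives $M(\sigma)\le C\sigma^{-\kappa}$. Summing over $S(\varepsilon)$ proves the claim. ∎

*Remark 2.* Suppose in addition that $P-\inf_DP\le\chi^2/\mu$ on $D$ and $W(\sigma)=O(\sigma^{-\gamma})$, for some $\mu,\gamma>0$. Then $T_\Delta(\varepsilon)=O(\varepsilon^{-\gamma})$. The entire optimization obeys the same order bound as a single evaluation of accuracy $\varepsilon$, although neither $\mu$ nor $\gamma$ is known.

## 4. Lower Bounds

In this section there are no constraints $w$, $u^0=0$ and $L=1$. A *method* learns about $j$ only through evaluations as in (A2) and returns a point of $D$. The letter $C$ denotes absolute constants.

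### 4.1. *Methods That Know the Errors*

We use a randomly rotated chain in the manner of Carmon, Duchi, Hinder, and Sidford [3], with links of varying size. For exact evaluations and gradient dominated functions, a lower bound was proved by Yue, Fang, and Lin [16].

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Let $(e_l)$ be any nonincreasing sequence with limit zero. Let $\beta_1\ge\dots\ge\beta_N>0$ with $\beta_{i+1}\ge\beta_i/2$, and put $\varepsilon=c\beta_N$. For all sufficiently large $n$, there is a family of instances on a common ball $D\subset\mathbb R^n$, satisfying (A1) and (A2) with these $e_l$, such that:*

(a) *Every instance has $\chi(u^0)\ge\varepsilon$, $T_\Delta(\varepsilon)\le C\sum_iW(\beta_i/C)$ and*

$$\Delta(\sigma)\le C\sigma^2+\sum_{i:\,\beta_i\le C\sigma}\beta_i^2\qquad\text{for }\sigma\in S(\varepsilon).$$

(b) *Every randomized method whose work is always less than $B=\sum_iW(\beta_i)$ returns, on some instance, a point with $\chi>\varepsilon$ with probability at least $1/2$. The method may know all $e_l$ and $\beta_i$.*

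*Proof. The chain.* Fix a smooth nondecreasing $\psi$ with $\psi=0$ on $(-\infty,\frac12]$ and $\psi=1$ on $[1,\infty)$. Let $\phi(z)=\sin^2(\pi(z+1)/6)$ on $[-1,2]$, extended by $0$ to the left and by $1$ to the right. Let $\zeta(z)=\frac12\min\{0,z+\frac12\}^2$. With $z_0=1$ and $z_i=x_i/\beta_i$, put

$$F(x)=\omega\sum_{i=1}^N\beta_i^2\big[1-\psi(z_{i-1})\phi(z_i)+\zeta(z_i)\big]\ \ge0 .$$

Then

$$-\partial_iF=\omega\beta_i\Big[\psi(z_{i-1})\phi'(z_i)-\zeta'(z_i)+\frac{\beta_{i+1}^2}{\beta_i^2}\psi'(z_i)\phi(z_{i+1})\Big], \tag{10}$$

where the last term is absent for $i=N$. All three terms are nonnegative.

The Hessian exists almost everywhere and is tridiagonal with entries bounded by $C\omega$. We fix an absolute $\omega\in(0,\frac14]$ such that $\nabla F$ is 1-Lipschitz and $\omega(\max\phi'+\max\psi')\le\frac14$.

The function $\phi'-\zeta'$ is bounded away from zero on $(-\infty,1]$. By induction on $i$, (10) therefore gives an absolute $c_0>0$ with

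$$\|\nabla F(x)\|<c_0\beta_i\quad\Longrightarrow\quad z_1,\dots,z_i\ge1. \tag{11}$$

We have $1-\phi\le C\phi'^2$ on $[1,\infty)$. So for an index $i$ as in (11), the $i$-th summand of $F$ is at most $C(\partial_iF)^2$. Since $\zeta=\frac12\zeta'^2$, every other summand is at most $\beta_i^2+C(\partial_iF)^2$. Hence

$$F(x)\le C\|\nabla F(x)\|^2+\sum_{i:\,c_0\beta_i\le\|\nabla F(x)\|}\beta_i^2. \tag{12}$$

*The instances.* Put $c=c_0/3$. For $U\in\mathbb R^{n\times N}$ with orthonormal columns $U_i$, let $j(u)=F(x)$ with $x=U^Tu$. Let $D$ be the ball of radius $R$ around zero. Then

$$\chi(u)^2=\|\nabla j(u)\|^2-\operatorname{dist}(u-\nabla j(u),D)^2 .$$

By (10), $|x_i-\partial_iF|\le|x_i|$ if $z_i\notin[-1,2]$, and $|x_i-\partial_iF|\le3\beta_i$ otherwise. Thus $\|u-\nabla j(u)\|^2\le R^2+9\sum_i\beta_i^2$. We choose $R\ge2\varepsilon$ so large that the distance above is at most $\varepsilon$. Then

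$$\chi(u)\le\|\nabla F(x)\|\le\chi(u)+\varepsilon. \tag{13}$$

By (11) and (13), $\chi(u)\ge2\varepsilon$ whenever $x_N<\beta_N$. Also, $\chi(u^0)\le\beta_1/4$.

The bound on $\Delta$ follows from (12) and (13). To bound $T_\Delta$, insert it into the definition and exchange the sums. Then use that $W$ is nonincreasing and that every $\sigma\in S(\varepsilon)$ is within an absolute factor of some $\beta_i$. This proves (a).

*The levels.* Let $\eta=\beta_N/(4\sqrt N)$. For given $u$, let $i\le N+1$ be the smallest index with $|x_{i'}|\le\eta$ for all $i'\ge i$, and let $\hat x=(x_1,\dots,x_{i-1},0,\dots,0)$. If $i\le N$ and $e_l\ge\beta_i$, level $l$ returns

$$j_l(u)=F(\hat x),\qquad g_l(u)=\sum_{i'<i}\partial_{i'}F(\hat x)\,U_{i'} .$$

Otherwise it returns the exact values.

In the first case, $\|x-\hat x\|\le\beta_i/4$, $|\partial_iF(\hat x)|\le\beta_i/4$, and $\partial_{i'}F(\hat x)=0$ for $i'>i$. So the gradient error is at most $\beta_i/2$ and the value error is at most $\beta_i^2/8$. Hence (A2) holds.

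*The method.* Keep a counter $\nu$, initially zero, and increase it by one at each evaluation on a level with $e_l<\beta_{\nu+1}$. Such an evaluation costs at least $W(\beta_{\nu+1})$, so $\nu<N$ throughout.

Call a point submitted at counter value $\nu$ *blind* if $|x_{i'}|\le\eta$ for all $i'>\nu$. For a blind point, the index $i$ above is at most $\nu+1$ and is determined by $x_1,\dots,x_\nu$. A truncated answer involves only $U_1,\dots,U_{i-1}$. An exact answer involves only $U_1,\dots,U_i$, and for $i=\nu+1$ it occurs only if the counter increases. So the answer is a function of the query and of the columns up to the updated counter.

Draw $U$ uniformly at random, and consider the auxiliary run in which every query is answered by this function, whether it is blind or not. In that run, the history up to a point $u$ submitted at counter value $\nu$ depends only on the method's coins and on $U_1,\dots,U_\nu$. Given these, each later column is uniform on a sphere in a subspace of dimension at least $n-N$. By Chebyshev's inequality, $u$ fails to be blind with probability at most

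$$NR^2/\big((n-N)\eta^2\big).$$

There are at most $B+1$ points, including the output. For large $n$, all are blind with probability at least $1/2$. In that event, the auxiliary run is the true run. Its output has $|x_N|\le\eta$ and hence $\chi\ge2\varepsilon$. Averaging over $U$ proves (b). ∎

Suppose that $W(\sigma/2)\le KW(\sigma)$ for all $\sigma$. Then $B$ is at least a constant multiple of $T_\Delta(\varepsilon)$, and hence of $T(\varepsilon)$, with a constant depending only on $K$. On these families, Algorithm 2 is therefore optimal up to a constant factor.

The number of $\beta_i$ in each dyadic range can be prescribed freely. Equal $\beta_i$ correspond to the general nonconvex case. Equally many in each range correspond to gradient dominance above the tolerance $\varepsilon$.

### 4.2. *Restricted Switching Rules*

Algorithm 2 uses objective values, and it moves between levels in both directions. A deterministic method cannot give up either feature.

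**Theorem 4.2.**

(a) *Consider a deterministic method that uses only the gradients $g_l$ and has work at most $B\ge4$. There is an instance with $D=\mathbb R$ and $T_\Delta(1)\le CB/\log B$ on which it returns a point with $\chi>1$.*

(b) *Consider a deterministic method that is given $D$ and $\varepsilon$ but no budget, never passes to a coarser level, and updates a reported design after each evaluation. There is an absolute $c_1>0$ such that the following guarantee is false for every constant $A$: on all instances with $L=1$, in all dimensions, the design reported at any work of at least $A+c_1T_\Delta(\varepsilon)^2$ is ε-critical.*

*Proof.* (a) We answer every query with $-2$, similarly to Chewi, Bubeck, and Salim [4]. Let $q_k$ be the number of evaluations on levels at least $k$. Since $\sum_k2^kq_k\le2B$, some $k\le\frac12\log_2B$ has $2^kq_k\le4B/\log_2B$.

Let $Z$ consist of these $q_k$ points, the origin and the output. Define $j$ by

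$$j'(u)=\min\{0,\operatorname{dist}(u,Z)-2\}.$$

Let the levels $l\ge k$ be exact, and let $j_l(u)=-2u$ with $e_l=2$ for $l<k$. This instance agrees with all answers, and the output has $\chi=2$. The total decrease of $j$ is at most $4(q_k+2)$. Hence $T_\Delta(1)\le C(q_k+2)2^k\le CB/\log B$.

(b) Suppose that the guarantee holds. Apply Theorem 4.1 with $N=2^K$, all $\beta_i=1$ and all $e_l=0$. The instances have $T_\Delta(\varepsilon)\le CN$. Put $B^*=A+c_1C^2N^2$.

On some instance $I$ of the family, the method completes at least $N$ evaluations within work $B^*$. Otherwise we could simulate it on level $0$ with work less than $N$ and contradict Theorem 4.1(b).

Fix a unit vector $d$ and $k\ge1$. Consider the two instances with objectives $\frac12\|u\pm2\varepsilon d\|^2$, whose levels $l\ge k$ are exact and whose levels $l<k$ answer as in $I$. Both have $T_\Delta(\varepsilon)\le C2^k$, where we take the same $C$ as before. No point is ε-critical for both.

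So on $I$, the method completes an evaluation on a level at least $k$ within work $A+c_1C^24^k$. As it never goes back, it makes at most $(A+c_1C^24^k)2^{1-k}$ evaluations on level $k-1$.

Summing over $k=1,\dots,K$, at most $2A+4c_1C^2N$ evaluations take place below level $K$. For $c_1=1/(16C^2)$ and large $N$, this is at most $N/2$. Then at least $N/2$ of the first $N$ evaluations cost $N$ or more each. Hence $N^2/2\le B^*=A+N^2/16$, which is false for large $N$. ∎

## 5. Conclusions and Outlook

Under (A1) and (A2), the work bound of nested iteration with known errors can be attained without any error estimate, up to absolute constants and the additive term $\lambda^2$. The mechanism is to audit coarse progress on finer levels, as suggested in [8], and to let the audit level fall as verified progress accumulates.

The result has limits. The algorithm cannot certify its output, since finitely many levels say nothing definite about $j$. Estimators remain useful for certification and for constructing the meshes, which we took as given. The penalty parameter is fixed, and the constraints are evaluated exactly. The constants are large, and we have made no numerical tests. Theorem 4.1 needs a large dimension and does not exclude faster methods under more structure, such as convexity or smooth errors.

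We do not know whether the bound $T$, rather than $T_\Delta$, can be attained deterministically. It would also be of interest to treat state constraints, where the constraint values themselves depend on the level.
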